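# Learning Categorical Recursive Dependencies With Acyclic Bayes Nets

Claude

*Autonomous unpublished manuscript*

**Abstract** Linked individuals tend to share the value of a categorical attribute. Rules that express this pattern have cyclic groundings, and the usual remedy is an undirected model. We show that for a broad class of such models, the cycles can be removed by stratifying the *values* of the attribute. Consider a ferromagnetic Potts model with $q$ values on $n$ individuals, with any graph, any nonnegative link weights and any class priors. For every $\varepsilon>0$, some acyclic Bayes net over Boolean value atoms gives every database at least $e^{-\varepsilon n}$ times its Potts probability. The number of parents is bounded by a very large function of $q$ and $\varepsilon$ alone. For bounded degrees and weights, the result extends to associative Markov networks whose values form two chains under dominance of weights. In that setting one class-level table serves all link structures and all orderings of the individuals, and frequency counts attain the maximum log-likelihood up to $\varepsilon$ per individual on every database. Two counterexamples show that this extension fails without value stratification, and that two chains cannot be replaced by three.

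## 1 Introduction: Homophily and Cyclic Dependencies

Schulte, Khosravi and Man [1] studied how a Bayes net learner can discover that an attribute depends on its own values at related individuals. Two of the rules they found are

$$\mathit{coffee}(X)\leftarrow \mathit{coffee}(Y),\mathit{Friend}(X,Y),$$
$$\mathit{religion}(X)\leftarrow \mathit{continent}(X),\mathit{Border}(X,Y),\mathit{religion}(Y).$$

Such rules have cyclic ground graphs. They therefore score models with a pseudo-likelihood computed from frequency counts [2], and convert the result to a Markov Logic Network [3] for inference. Behind this design lies the common view that acyclicity prevents directed models from capturing autocorrelation [4].

This paper asks how much likelihood acyclicity really costs for *homophily*, the tendency of linked individuals to take the same value. Our benchmarks are the standard undirected models of homophily: the Potts model and associative Markov networks [5]. There are three difficulties.

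(1) A local directed model sees only nearby individuals that come earlier in some ordering. Strong homophily produces long-range correlations, so arguments from correlation decay do not apply.

(2) With three or more values, rewarding agreement is not an attractive (supermodular) interaction under any common ordering of the values. Conditioning on earlier individuals can create negative dependencies among later ones.

(3) A learner has one database, which need not come from the model. The guarantee should hold for each database, with parameters shared across individuals.

We address these by assigning levels to the values of a functor. The Bayes net decides for everyone whether they have the first value, then decides for the remaining individuals whether they have the second, and so on.

*Paper Organization.* After reviewing related work and notation, we define value stratification and state the representation theorems. We then give the learning algorithm and two impossibility results. All proofs are in Section 8.

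*Contributions.*

1. A normal form theorem. For bounded degrees and weights, an associative model whose values form two dominance chains is matched by an acyclic class-level Bayes net, up to $\varepsilon$ in log-likelihood per individual, on every database.
2. A ground-level version with no bound on degrees or weights, for Potts models whose individual biases rank the values in a common order.
3. A guarantee, under the assumptions of item 1, for linear-time learning by counting.
4. Counterexamples showing that item 1 fails if the values are not stratified, or if three chains are allowed.

## 2 Related Work

*Directed Relational Models.* The main functor form of [1] removes redundant edges but preserves the ground graph, including its cycles. Ramon *et al.* [6] remove cycles by searching for an ordering of ground atoms, and [1] proposes combining the two approaches. In our setting every ordering of the individuals works, once the values are stratified and the parent sets are enlarged.

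*Directed Approximations of Random Fields.* Predicting a variable from nearby predecessors underlies partially ordered Markov models [7] and conditional entropy decompositions [8,9]. The closest published accuracy results that we know concern random orderings. Alpeev [10] proves an entropy formula under Dobrushin's condition, or for attractive systems with a unique Gibbs measure. Austin and Podder [11] assume strong spatial mixing on locally tree-like graphs. Mean-field results [12,13] treat diffuse interactions. Our theorems cover sparse multi-valued models without a mixing or uniqueness assumption, and they compare the probabilities of individual databases. Ghio *et al.* [14] use methods of statistical physics to identify first-order transitions as obstacles to autoregressive sampling.

*Sources of the Techniques.* We use the random-cluster expansion [15]. Its supermodularity with external fields is due to Biskup *et al.* [16], and Lemma 2 adapts this to associative links. Häggström [17] proved positive correlations when Potts values are merged into two groups. Ruozzi [18] used random clusters to transfer a bound for supermodular models to the Potts model. Lemma 1 uses the Lovász extension [19] and the sequential perturbation view of the partition function due to Hazan and Jaakkola [20]. Other borrowed constructions are credited in the proofs.

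## 3 Background and Notation

Logarithms are natural. We write $H$ for entropy, $h(p)$ for the entropy of a Bernoulli variable, and $D(P\|Q)=\mathbb E_P\log(P/Q)$.

### 3.1 Associative Models

A **skeleton** consists of a set $V$ of $n$ individuals and a set of **links**. A link is a nonempty subset of $V$ together with a type from a finite set. One-element links record known attributes, or **covariates**. The skeleton has **degree** at most $\Delta$ if each individual lies in at most $\Delta$ links and each link has at most $\Delta$ members. Individuals are adjacent if they share a link, and $B_R(i)$ is the ball of radius $R$ around $i$.

A **database** on the skeleton is an assignment $x\in\{1,\dots,q\}^V$, where $q\ge2$. An **associative model** specifies a weight $w_t(c)\ge0$ for each type $t$ and value $c$. Writing $w_a$ for the weights of the type of link $a$, it defines

$$P_w(x)\propto\exp\Big(\sum_a\sum_c w_a(c)\,\mathbf 1[x_i=c\text{ for all }i\in a]\Big). \tag{1}$$

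Covariate weights may be given either sign, since adding a constant to the weights of a one-element link does not change (1).

### 3.2 Dominance

**Definition 1** Value $c$ **dominates** value $c'$ if $w_t(c)\ge w_t(c')$ for every type $t$. A **chain** is a set of values any two of which are comparable. A model has **width at most two** if its values can be divided into two chains.

*Example.* If the coffee rule rewards every kind of agreement equally, its values form one chain, ordered by their prior weights. The religion rule with equal rewards has width at most two if the continent changes only the odds of one group of religions against the rest. An unrestricted covariate can make three values incomparable.

## 4 Value Stratification and Recursive Dependencies

**Definition 2** A **value stratification** starts with one block containing all values. At each level $l=1,\dots,q-1$, it splits one block into nonempty parts $S_l$ and $T_l$. It is **admissible** for a model if $S_1$ and $T_1$ are chains.

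The level-$l$ **atom** of individual $i$ is $y_i^l=\mathbf 1[x_i\in S_l]$. It is **active** if $x_i\in S_l\cup T_l$, which the lower-level atoms of $i$ determine. Together the atoms determine $x$. If all values form a chain, we may simply take $S_l=\{l\}$.

**Definition 3** Fix an ordering of the individuals and a radius $R$. The **parents** of $y_i^l$ are the lower-level atoms of all individuals in $B_R(i)$, and the level-$l$ atoms of those that precede $i$. Its **context** is its level together with the isomorphism type of the ordered skeleton on $B_R(i)$, rooted at $i$ and marked with the parent values. A **table** $\theta$ assigns to each context of an active atom a probability that the atom is true. Inactive atoms are false.

The ground graph is acyclic, so each table defines a distribution $Q_\theta$ on databases by the usual product formula. For bounded degree, the number of contexts is bounded independently of $n$.

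**Theorem 1** *For all $q,\Delta,\beta$ and $\varepsilon>0$ there is a radius $R$ with the following property. Let $w$ be an associative model of width at most two with weights in $[0,\beta]$, and fix an admissible value stratification. Then there is a table $\theta$ of radius $R$ such that*

$$Q_\theta(x)\ge e^{-\varepsilon n}P_w(x)$$

*for every skeleton of degree at most $\Delta$, every ordering of its individuals, and every database $x$.*

### 4.1 Arbitrary Graphs and Weights

For Potts models we can remove the bounds on degrees and weights, at the price of letting the ground Bayes net depend on the whole graph. Let

$$P(x)\propto\exp\Big(-\sum_i g_i(x_i)-\sum_{i<j}J_{ij}\mathbf 1[x_i\ne x_j]\Big), \tag{2}$$

where $J_{ij}\ge0$ and $0=g_i(1)\le g_i(2)\le\dots\le g_i(q)$. After renaming values, this includes arbitrary class priors shared by all individuals.

**Theorem 2** *For all $q$ and $\varepsilon>0$ there is $k$ with the following property. For every model (2), every value stratification and every ordering of the individuals, some Bayes net $Q$ on the atoms satisfies $Q(x)\ge e^{-\varepsilon n}P(x)$ for all $x$. Each atom has at most $k$ parents, and they precede it when atoms are ordered first by level and then by individual.*

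### 4.2 Discussion

Both theorems imply $D(P\|Q)\le\varepsilon n$. Because they hold for each database, they also apply when the undirected model is misspecified. They do not assert closeness in total variation. The resulting parent sets are far too large for direct practical use.

## 5 Learning by Counting

The pseudo log-likelihood of [2] is the expected log-probability of a randomly selected grounding. For our nets, select a uniformly random individual and add the log conditional probabilities of its atoms. The expectation is exactly $n^{-1}\log Q_\theta(x)$. Let $L(x)$ be its maximum over tables.

**Algorithm 1: Learning a value-stratified Bayes net**

*Input:* A skeleton, a database $x$, a value stratification and a radius $R$.

1. Order the individuals arbitrarily.
2. Compute the context of every active atom.
3. For each context that occurs, return the fraction of its atoms that are true.

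This table attains $L(x)$. For fixed $q,\Delta,R$ and link types, the algorithm takes linear time. Its online version predicts each active atom from the counts for earlier atoms, with add-one smoothing. Call the resulting distribution $Q^+$.

**Corollary 1** *Fix the link types and a value stratification. Let $\mathcal W$ consist of all models with weights in $[0,\beta]$ for which the stratification is admissible. Take $R$ from Theorem 1, and let $M$ be the number of contexts. On every ordered skeleton of degree at most $\Delta$, the following hold.*

1. *For every $x$, $\;L(x)\ge\sup_{w\in\mathcal W}n^{-1}\log P_w(x)-\varepsilon$.*
2. *For every $x$, $\;\log Q^+(x)\ge\sup_{w\in\mathcal W}\log P_w(x)-\varepsilon n-M\log(n+1)$.*
3. *If $x\sim P_w$ with $w\in\mathcal W$, then $|L(x)-n^{-1}\log P_w(x)|\le\varepsilon$ with probability at least $1-(n+1)^Me^{-\varepsilon n}$.*

Part 2 is a guarantee about prediction, since each atom is predicted before it is seen. Part 3 shows that counting estimates the normalized undirected log-likelihood without evaluating a partition function.

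## 6 Limits of Acyclic Models

One might hope to keep one multi-valued node per individual in Theorem 1. This fails already for three values.

**Theorem 3** *There are a three-valued associative model $P$ of width two and constants $\Delta$ and $c>0$ with the following property. For every $k$, there are arbitrarily large ordered skeletons of degree at most $\Delta$ on which every Bayes net $Q$ with nodes $x_i$, each having at most $k$ parents among the earlier nodes, satisfies $Q(x)\le e^{-cn}P(x)$ for some $x$.*

At width three, no ordering or splitting need help. An **encoding** is a finite family of nodes, each a function of a single $x_i$, that together determine $x$. For a Bayes net on an encoding, $Q(x)$ denotes the probability of the code of $x$.

**Theorem 4** *There is a three-valued associative model $P$, with one agreement weight on pairs and finitely many covariate types, for which the following holds. For some $\Delta$ and $c>0$, there are arbitrarily large skeletons of degree at most $\Delta$ on which every Bayes net $Q$, on any encoding and with at most $cn$ parents per node, has $D(P\|Q)\ge cn$.*

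The model in Theorem 4 has the form of the religion rule. Its covariate part alone is a product distribution, and its recursive part alone is covered by Theorem 2. The obstruction comes from merging them.

## 7 Conclusion and Future Work

Under the assumptions of Theorems 1 and 2, acyclicity costs arbitrarily little log-likelihood per individual for categorical homophily. Under those of Theorem 1, counting finds a suitable model. Three incomparable values can force a constant loss per individual.

We have not determined the smallest sufficient radius. We also leave open whether unsplit nodes suffice for the Potts model without covariates, and whether width three is harmless when one value dominates all others.

## 8 Proofs

### 8.1 A Lemma on Supermodular Functions

For a set function $F$ and $j\notin Y$, write $\partial_jF(Y)=F(Y\cup\{j\})-F(Y)$. The function is **supermodular** if these increments are nondecreasing in $Y$.

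In an ordered, labelled graph, the **$\ell$-shape** of node $j$ is the isomorphism type of $B_\ell(j)$ rooted at $j$. Given a set $Y$ with indicator $y$, the **$\ell$-context** also records $y$ on the nodes of the ball that precede $j$. A table on $R$-contexts defines a Bayes net $Q_\theta$ on subsets of the nodes.

**Lemma 1** *Consider a class of finite graphs of degree at most $d$, with labels from a finite set, that is closed under disjoint union. Suppose each graph carries a supermodular function $F$, and that these functions are additive over disjoint unions. Let $0<\delta<1/2$ and $r\ge1$. Suppose that*

$$|\partial_jF(Y)-g(j,Y)|\le\delta,\qquad |g(j,Y)|\le b,$$

*where $g(j,Y)$ depends only on the isomorphism type of the rooted labelled ball $B_r(j)$ with $Y$ marked. Then there are $R=R(d,b,r,\delta)$ and a table $\theta$ such that, for every graph in the class, every ordering and every $Y$,*

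$$e^{F(Y)}/Z\le e^{4\delta N}Q_\theta(Y).$$

*Here $N$ is the number of nodes and $Z=\sum_Ye^{F(Y)}$.*

*Proof.* Normalize $F(\emptyset)=0$. Choose an integer $K_1$ and $\tau>0$ with

$$b/\sqrt{K_1}\le\delta,\qquad 4b\tau+4\sqrt\tau\le\delta/2.$$

Put $L=rK_1$, and let $M$ bound the size of a ball of radius $L$. Choose an integer $K_2$ with $M/\sqrt{K_2}\le\tau$, and put $R=2LK_2$.

First fix one ordered graph and one set $Y$. Let $o$ be a uniformly random node. Let $p_j^\rho$ be the fraction of nodes in $Y$ among those with the same $\rho$-context as $j$. Then $p_o^\rho$ is a martingale in $\rho$, and $h_\rho=\mathbb E\,h(p_o^\rho)$ is nonincreasing. Steps 1–4 prove

$$F(Y)+Nh_R\le\log Z+3\delta N. \tag{3}$$

*Step 1: Encoding the data by noise.* The expected squared increments of the martingale sum to at most $1/4$. So some $\rho\le R-2L$ satisfies $\mathbb E|p_o^{\rho+2L}-p_o^\rho|\le\tau/M$. Write $p_j=p_j^\rho$.

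Independently for each $j$, and independently of $o$, draw $u_j$ uniformly from $(0,p_j)$ if $y_j=1$, and from $(p_j,1)$ otherwise. Put $\gamma_j=h'(u_j)=\log((1-u_j)/u_j)$. Then $u_o$ is uniform on $(0,1)$, and

$$\mathbb E\gamma_o^2=\pi^2/3,\qquad \mathbb E[\gamma_oy_o]=h_\rho. \tag{4}$$

*Step 2: The noise is locally almost independent.* Let $\sigma$ be the $L$-shape of $o$. List its ball as $j_1<\dots<j_m$, with $o=j_s$. We compare three laws.

- $\nu$ is the law of $(\sigma,y_o,u_{j_1},\dots,u_{j_m})$.
- $\nu'$ replaces the $u_{j_t}$ with $t>s$ by fresh independent uniform variables.
- $\nu''$ replaces all the $u_{j_t}$ in this way and omits $y_o$.

We claim that $\nu$ and $\nu'$ are within $\tau$ in total variation, and so are $\nu'$ without $y_o$ and $\nu''$.

Let $\mathcal D_t$ consist of $\sigma$, the pairs $(y_{j_e},p_{j_e})$ for $e<t$, and $p_{j_t}$. Put $\bar p_t=\mathbb E[y_{j_t}\mid\mathcal D_t]$. Given $\mathcal D_t$, the earlier noise variables are independent of $o$. Given both $\mathcal D_t$ and those variables, $u_{j_t}$ is therefore uniform on $(0,p_{j_t})$ with probability $\bar p_t$, and uniform on $(p_{j_t},1)$ otherwise. This law is at distance $|\bar p_t-p_{j_t}|$ from the uniform law.

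By sequential coupling and convexity, both distances in the claim are at most

$$\mathbb E\sum_{t\le m}|\bar p_t-p_{j_t}|
=\mathbb E\sum_{t\le m}\operatorname{sgn}(\bar p_t-p_{j_t})(y_{j_t}-p_{j_t})
=\frac1N\sum_j\chi_j(y_j-p_j).$$

Here $\chi_j$ collects the signs contributed by the roots in $B_L(j)$, so $|\chi_j|\le M$. Each sign is determined by the shape of such a root, the values of nodes before $j$ in its ball, and the $\rho$-contexts of those nodes and of $j$. Hence $\chi_j$ is a function of the $(\rho+2L)$-context of $j$. The last expression thus equals $\mathbb E[\chi_o(p_o^{\rho+2L}-p_o^\rho)]\le\tau$, proving the claim.

*Step 3: A local estimate of the data.* Express

$$\mathbb E[y_o\mid \ell\text{-shape of }o,\ (u_j:j\in B_\ell(o),\ j\le o)]$$

as a $[0,1]$-valued function of the conditioning variables. Applying this function at each node $j$ defines $\xi_j^\ell(u)$, which uses only noise at nodes up to $j$. The variables $\xi_o^\ell$ form a martingale in $\ell$. Hence some $\ell\le L-r$ has $b\,\mathbb E|\xi_o^{\ell+r}-\xi_o^\ell|\le\delta/2$. Write $\xi=\xi^\ell$.

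Sort the nodes by decreasing $\xi_j$, breaking ties by the given ordering. Let $E_j$ be the set of nodes before $j$ in this sorting, and put $G_j=\partial_jF(E_j)$. Telescoping and supermodularity give $F(X)\le\sum_{j\in X}G_j$ for every $X$, with equality for initial segments. In particular,

$$F(Y)\le\sum_jG_jy_j,\qquad
\sum_jG_j\xi_j=\int_0^1F(\{j:\xi_j>z\})\,dz. \tag{5}$$

The variable $\phi=g(o,E_o)$ depends only on the $(\ell+r)$-shape of $o$ and the noise in that ball. Under $\nu'$ the later noise is independent of everything else, so $\mathbb E_{\nu'}[\phi y_o]=\mathbb E_{\nu'}[\phi\xi_o^{\ell+r}]$. Also $\mathbb E_{\nu'}[\gamma_o\xi_o]=h_\rho$ by (4). Consequently

$$
\begin{aligned}
F(Y)/N+h_\rho
&\le \mathbb E_\nu[\phi y_o]+h_\rho+\delta\\
&\le \mathbb E_{\nu'}[(\phi+\gamma_o)\xi_o]+3\delta/2+2b\tau\\
&\le \mathbb E_{\nu''}[(\phi+\gamma_o)\xi_o]+2\delta.
\end{aligned} \tag{6}
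$$

For the last line, couple $\nu'$ and $\nu''$ to disagree with probability at most $\tau$. The term containing $\phi$ changes by at most $2b\tau$. The term containing $\gamma_o$ changes by at most $4\sqrt\tau$, by (4) and Cauchy–Schwarz.

*Step 4: Comparison with the partition function.* Now let all the $u_j$ be independent and uniform, which produces $\nu''$ at a random root. Fix $z$ and put $X_j=\mathbf 1[\xi_j(u)>z]$. Since $h'$ is decreasing,

$$\mathbb E[\gamma_jX_j\mid u_{<j}]\le h(\mathbb E[X_j\mid u_{<j}]).$$

The variables $X_{<j}$ are functions of $u_{<j}$, so summing gives $\mathbb E\sum_j\gamma_jX_j\le H(X)$. Gibbs' inequality gives $\mathbb EF(X)+H(X)\le\log Z$. Integrating over $z$ and using (5), we obtain

$$N\,\mathbb E_{\nu''}[(\phi+\gamma_o)\xi_o]\le\log Z+\delta N.$$

Together with (6) and $h_R\le h_\rho$, this proves (3).

*Step 5: One table for all instances.* Restrict table entries to $[1-e^{-\delta},e^{-\delta}]$. For an instance $I$, consisting of an ordered graph and a set $Y$, put

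$$f_I(\theta)=\big(F(Y)-\log Z-\log Q_\theta(Y)\big)/N.$$

This function is continuous and convex. The frequency table has log-likelihood $-Nh_R$, and clipping its entries costs at most $\delta N$. Hence $\min_\theta f_I\le4\delta$ by (3).

Every rational convex combination of the $f_I$ equals $f_{I'}$ for a disjoint union $I'$ of copies of the instances. By continuity and the minimax theorem, any finite set of instances has a common table with all $f_I(\theta)\le4\delta$. The tables form a compact set, so one table works for all instances. ∎

### 8.2 Clusters Within a Chain

Fix a model with weights in $[0,\beta]$, a skeleton of degree at most $\Delta$, and $0<\eta<1$. List a chain $K$ in decreasing dominance order, and call its first value the top. Put

$$v_a(c)=e^{w_a(c)+\eta}-1\in[\eta,e^{\beta+1}].$$

Let $\lambda(c)=1$ for the top and $\lambda(c)=e^{-\eta}$ otherwise. All these functions are nonincreasing along the list.

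For a set $A$ of links, define

$$\Phi_K(A)=\sum_C\log\sum_{c\in K}\lambda(c)^{|C|}\prod_{a\in A,\ a\subseteq C}v_a(c),$$

where $C$ ranges over the connected components of $(V,A)$, including isolated individuals.

**Lemma 2** *The function $\Phi_K$ is supermodular, and*

$$\eta q^{-\Delta}\le\exp\partial_a\Phi_K(A)\le e^{\beta+1}.$$

*For each $\delta>0$, the increment is within $\delta$ of a quantity that obeys the same bounds and is determined by the skeleton and $A$ within a distance $r(q,\Delta,\beta,\eta,\delta)$ of $a$.*

*Proof.* Let $\pi_C$ be the distribution on $K$ proportional to the summands for $C$. It is nonincreasing along the list. We have

$$I_a(A):=\exp\partial_a\Phi_K(A)=\sum_cv_a(c)\prod_{C\text{ meeting }a}\pi_C(c). \tag{7}$$

The bounds follow because $\pi_C(\text{top})\ge1/q$.

Add another link $a'$ to $A$. If no component meets both $a$ and $a'$, then (7) is unchanged. Otherwise let $\mu$ be the product of the $\pi_C$ over the components meeting both. Let $f$ be $v_a$ times the product over the components meeting only $a$, and define $f'$ likewise for $a'$. Both $f$ and $f'$ are nonincreasing, and $\sum_c\mu(c)\le1$. Chebyshev's sum inequality gives

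$$I_a(A\cup\{a'\})=\frac{\sum\mu ff'}{\sum\mu f'}\ge\frac{\sum\mu f}{\sum\mu}\ge\sum\mu f=I_a(A).$$

This proves supermodularity.

A component with at least $m$ individuals has $\pi_C(\text{top})\ge1-qe^{-\eta m}$. Replace each such $\pi_C$ in (7) by the point mass at the top. This preserves the bounds and changes (7) by at most $e^{\beta+1}\Delta qe^{-\eta m}$. For large $m$, the logarithm changes by at most $\delta$. The new expression depends only on the smaller components meeting $a$ and on whether any large one does. These can be found within distance $m$ of $a$. ∎

### 8.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Assume $\varepsilon<1$. For a set $K$ of values and $U\subseteq V$, let $Z_K(U)$ be the partition function of (1) with individuals in $U$, values in $K$, and only the links contained in $U$.

First suppose that all individuals take values in the union of two disjoint chains $S$ and $T$. The set $U=\{i:x_i\in S\}$ then has law

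$$P(U)\propto Z_S(U)Z_T(V\setminus U). \tag{8}$$

We approximate (8) by a marginal of a supermodular model. Set $\eta=\delta=\varepsilon/(16\Delta q)$, and choose $\Lambda$ with $e^{\beta+1-\Lambda}=\eta$. For each chain $K$ put $\omega_K=\sum_{c\in K}\lambda(c)$. For sets $A,B$ of links, define

$$
\begin{aligned}
F(U,A,B)={}&\Phi_S(A)-|V\setminus U|\log\omega_S+\Phi_T(B)-|U|\log\omega_T\\
&-\Lambda\sum_{a\in A}|a\setminus U|-\Lambda\sum_{a\in B}|a\cap U|.
\end{aligned}
$$

Consider the terms of $\sum_{A,B}e^F$ in which both penalties vanish. They sum to $Z_S(U)Z_T(V\setminus U)$ computed with weights $w+\eta$ and an extra factor $\lambda(x_i)$ per individual. This follows by expanding each link factor as

$$1+\sum_cv_a(c)\mathbf 1[x_i=c\text{ for all }i\in a].$$

The perturbation multiplies the product by a factor between $e^{-\eta n}$ and $e^{\eta\Delta n}$. By Lemma 2, adding a penalized link to $A$ or $B$ multiplies a term by at most $\eta$. There are at most $\Delta n$ links, so

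$$e^{-\eta n}\le\frac{\sum_{A,B}e^{F(U,A,B)}}{Z_S(U)Z_T(V\setminus U)}\le e^{3\eta\Delta n}.$$

Thus $P(U)\le e^{4\eta\Delta n}P_F(U)$, where $P_F\propto e^F$.

Form a graph whose nodes are the individuals and two copies of each link. Each copy is adjacent to the members of its link, and is labelled by its type and by $S$ or $T$. The Boolean variables on these nodes are

$$\mathbf 1[i\in U],\qquad \mathbf 1[a\in A],\qquad \mathbf 1[a\notin B].$$

In these variables $F$ is supermodular. Indeed, complementing all arguments of $\Phi_T$ preserves supermodularity, and each penalty term has the supermodular form $-\Lambda z(1-z')$. The function $F$ is additive over disjoint unions. By Lemma 2, it satisfies the remaining hypotheses of Lemma 1 with parameters depending only on $q,\Delta,\beta,\varepsilon$. The graph has at most $3\Delta n$ nodes.

Apply Lemma 1 with the individuals first, in their given order. Order the link copies lexicographically by members and label. Summing the conclusion over $A$ and $B$ removes their conditional probabilities, because they come last. We obtain

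$$P(U)\le e^{(4\eta+12\delta)\Delta n}Q(U)=e^{\varepsilon n/q}Q(U), \tag{9}$$

where $Q$ is a Bayes net on the individuals. Its table is the same for all skeletons and orderings. Each of its contexts is determined by an ordered ball of bounded radius in the skeleton and the earlier values in that ball.

Now take any level $l$. The lower-level atoms determine the current block of every individual. A link whose members lie in different blocks contributes nothing to (1), so the conditional distribution factorizes over blocks. The level-$l$ atoms therefore have law (8) on the skeleton induced by the active individuals, with $S=S_l$ and $T=T_l$. Both sets are chains by admissibility. Balls in this induced skeleton are determined by the contexts of Definition 3. Multiplying (9) over the $q-1$ levels proves the theorem. ∎

*Proof of Corollary 1.* Part 1 follows because $L$ maximizes over tables.

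If a context occurs $m$ times with $t$ true atoms, add-one prediction gives these atoms probability $1/((m+1)\binom mt)$. Their maximum Bernoulli likelihood is at most $1/\binom mt$. Hence $e^{nL(x)}\le(n+1)^MQ^+(x)$, which gives part 2.

Finally, the databases with $nL(x)>\log P_w(x)+\varepsilon n$ have total probability at most $e^{-\varepsilon n}\sum_xe^{nL(x)}\le(n+1)^Me^{-\varepsilon n}$. With part 1, this gives part 3. ∎

### 8.4 Proof of Theorem 2

Write (2) as $e^{-E(x)}/Z$, where $E\ge0$ and $Z\ge1$. We modify the model four times. No step increases the cost $E(x)$ of a database, and each increases $\log Z$ by at most $\varepsilon n/5$. All constants depend only on $q$ and $\varepsilon$.

*Step 1: Few edges.* By [21], every weighted graph has a reweighted subgraph with $O(n/\delta^2)$ edges in which each cut has between $1-\delta$ and $1$ times its original weight. The disagreement cost is half the sum of the cuts around the $q$ value classes. So the new cost lies between $(1-\delta)E$ and $E$. By Hölder's inequality, the new partition function is at most $Z^{1-\delta}q^{\delta n}\le Zq^{\delta n}$. Take $\delta$ small.

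*Step 2: Bounded link weights.* Expand each edge factor as $e^{-J}+(1-e^{-J})\mathbf 1[x_i=x_j]$. Each component $C$ of the selected edges then contributes

$$W(C)=\sum_c e^{-\sum_{i\in C}g_i(c)}\in[1,q].$$

For any one edge this gives $Z=e^{-J}Z_0+(1-e^{-J})Z_1$ with $Z_1\le Z_0\le q^2Z_1$. Replacing $J$ by $\min(J,B)$ thus multiplies $Z$ by at most $1+q^2e^{-B}$. Do this for all edges, with $B$ large.

*Step 3: Bounded degree.* We use expander replacement [22]. There are absolute constants $d_0$ and $c_0>0$ such that, on any number of nodes, some graph of degree at most $d_0$ has at least $c_0|S|$ edges leaving each set $S$ of at most half the nodes [23].

Replace individual $i$ by $d_i=\max(1,\deg i)$ copies, and attach each incident edge to its own copy. Give each copy the bias $g_i/d_i$. Join the copies by an expander whose edges have weight $\Lambda$. There are $N=O(n/\delta^2)$ copies in total. Giving every copy of $i$ the value $x_i$ preserves the cost of $x$.

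For an assignment $z$ to the copies, let $\kappa(z)$ count the disagreeing expander edges. Choose each $x_i$ to be the value of a uniformly random copy of $i$. This preserves the expected bias cost. If the value classes among the copies of $i$ have sizes $n_c$, the expected number of copies that differ from $x_i$ is

$$\sum_c n_c(d_i-n_c)/d_i\le\sum_c\min(n_c,d_i-n_c).$$

Summed over $i$, this is at most $2\kappa(z)/c_0$. So we can assign to $z$ a database $x$, agreeing with every unanimous group of copies, such that

$$E_{\rm new}(z)\ge E_{\rm old}(x)+\Lambda'\kappa(z),\qquad \Lambda'=\Lambda-2B/c_0.$$

A group with $t$ copies outside a most frequent value has at least $c_0t/2$ disagreeing edges. Put $\zeta=qe^{-c_0\Lambda'/2}$. For fixed $x$, the sum of $e^{-\Lambda'\kappa(z)}$ over the $z$ assigned to it is at most

$$\prod_i\big[1+q((1+\zeta)^{d_i}-1)\big]\le(1+\zeta)^{qN}.$$

This bounds the growth of $Z$. Take $\Lambda$ large.

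*Step 4: Bounded biases.* Truncate all biases at $B'$, which preserves their ranking. Each $W(C)\ge1$ increases by at most $qe^{-B'}$, so $Z$ grows by at most $(1+qe^{-B'})^N$. Take $B'$ large.

The result is an associative model with bounded degree and weights whose values form one chain. Give each link its own type, which does not affect the radius in Theorem 1. Order the copies consecutively according to the ordering of the individuals, and apply Theorem 1 with total error at most $\varepsilon n/5$.

For each original atom, use the conditional probability of its first copy, replacing every parent by its original. This is an acyclic net with boundedly many parents. The discarded factors are at most one, so $Q(x)\ge e^{-\varepsilon n}P(x)$. ∎

### 8.5 Proof of Theorem 3

We embed a hidden community problem, for which a gap between local and global inference is a known phenomenon [24].

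*The model.* Fix a small $p>0$ and let $d=\lceil p^{-3/2}\rceil$. Take a $d$-regular graph with $N$ vertices, $m=dN/2$ edges, and girth greater than $k+1$. Such graphs exist for arbitrarily large $N$. For each edge $e=ij$, create a path of five individuals

$$s_e,\quad a_{ei},\quad b_e,\quad a_{ej},\quad t_e,$$

with values in $\{0,+1,-1\}$. Thus $n=5m$. Call the $a_{ei}$ the switches of $i$.

Define a distribution $P^\circ$ as follows. Draw independent Bernoulli($p$) bits $Y_i$ and uniform signs $b_e$. If $Y_i=1$, set $s_e=a_{ei}=b_e$. Otherwise set $a_{ei}=0$ and draw $s_e$ as a fresh uniform sign. Use $Y_j$ in the same way for $a_{ej}$ and $t_e$.

Up to normalization, $P^\circ$ gives weight $f=d^{-1}\log((1-p)/p)-\log2$ to each zero switch, subject to three constraints. Non-switches are nonzero. The switches of a vertex are all zero or all nonzero. A nonzero switch agrees with its path neighbours. The violation indicators are, respectively,

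$$\mathbf 1[s=0],\qquad
\mathbf 1[a=0]+\mathbf 1[a'=0]-2\cdot\mathbf 1[a=a'=0],\qquad
\mathbf 1[a\ne0]-\mathbf 1[a=s\ne0].$$

Penalizing each violation by $\Lambda$ therefore gives an associative model $P$ of bounded degree, with chains $\{0\}$ and $\{+1,-1\}$.

To repair an assignment, zero all switches of the vertices involved in a violation, counting both ends of an edge whose path contains one. Then replace zero non-switches by $+1$. This takes at most $K=K(d)$ changes per violation. Summing over possible changes shows that softening the constraints multiplies the partition function by at most $(1+2e^{|f|-\Lambda/K})^n$. Hence, for any $c>0$, a large enough $\Lambda$ gives $P^\circ\le e^{cn}P$.

*The loss.* Order all the $s_e$ first and all the $t_e$ next. Under $P^\circ$, the $s_e$ are independent uniform signs. They are jointly independent of $Y$ and the products $O_e=s_et_e$. Given $Y$, the $O_e$ are independent with means $Y_iY_j$. So

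$$H(O)\le Nh(p)+m(1-p^2)\log2. \tag{10}$$

Let $\mu_i$ be the posterior mean of $Y_i$ given the $O_e$ on a subtree rooted at $i$. We show by induction that $\mathbb E\mu_i^2\le2p^2$. The likelihood ratio of $Y_i=1$ against $Y_i=0$ is $\ell=\prod_j(1+O_{ij}\mu_j)$, where $j$ ranges over the children of $i$. Therefore, for small $p$,

$$\mathbb E\mu_i^2
=\mathbb E\Big[\frac{p^2\ell^2}{p\ell+1-p}\Bigm|Y_i=0\Big]
\le\frac{p^2}{1-p}\prod_j(1+\mathbb E\mu_j^2)
\le\frac{p^2e^{2dp^2}}{1-p}\le2p^2.$$

An edge $e=ij$ and any set $S$ of at most $k$ other edges form a forest. Thus $\mathbb E[O_e\mid O_S]=\mu_i\mu_j$, with independent factors. Since $h((1+z)/2)\ge\log2-z^2$, we get $H(O_e\mid O_S)\ge\log2-4p^4$.

This is a lower bound on the expected log-loss of $Q$ at each $t_e$, even if all the $s$-variables are added as parents. The expected loss at each $s_e$ is at least $\log2$. Marginalization does not increase divergence, so (10) gives

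$$D(P^\circ\|Q)\ge m(p^2\log2-4p^4)-Nh(p).$$

For small $p$, the right side equals $2cn$ for a constant $c>0$ independent of $k$. Choosing $\Lambda$ as above yields $\mathbb E_{P^\circ}\log(P/Q)\ge cn$. Some database therefore satisfies the claim. ∎

### 8.6 Proof of Theorem 4

We combine expansion arguments for parity constraints, as used in proof complexity [25], with the conflict graph of [26].

*Step 1: A parity system.* A check is a set of nine out of $N$ binary variables whose sum must be even. We claim that there are constants $\alpha,\kappa>0$ such that, with $\rho=2^{-13}\alpha$, every large $N$ admits a system with these properties.

- (a) There are $m\ge(1-\rho)N$ linearly independent checks, and each variable occurs in boundedly many.
- (b) In any $s$ checks, where $1\le s\le\alpha N$, more than $9s/2$ variables occur exactly once.
- (c) A sum of distinct checks whose support has size at most $\kappa N$ uses at most $\alpha N/2$ checks.

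Draw $CN$ checks, each with nine independent uniform entries. The probability that some $s$ checks have at least $9s/4$ entries repeating earlier entries is at most

$$(eCN/s)^s\,2^{9s}(9s/N)^{9s/4}=[K_0C(s/N)^{5/4}]^s$$

for an absolute constant $K_0$. With $\alpha=(2K_0C)^{-4/5}$, these bounds sum to $o(1)$ over $s\le\alpha N$. This gives (b).

A vector of weight at least $N/C$ satisfies one random check with probability at most $1-1/C$. By a union bound, with probability $1-o(1)$ no such vector satisfies them all. The solution space then has dimension at most $Nh(1/C)/\log2$, which is at most $\rho N/4$ for large $C$.

Delete the checks that contain a repeated entry or a variable whose degree exceeds a large constant. By Markov's inequality, this removes at most $\rho N/4$ checks with probability at least $1/2$. Keep a maximal independent subfamily of the rest. It has at least $(1-\rho/2)N$ members.

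Finally, delete each remaining check independently with probability $\rho/4$. There are at most $e^{Nh(\kappa)}$ vectors of weight at most $\kappa N$, and each has at most one representation as a sum of checks. A representation using more than $\alpha N/2$ checks survives with probability at most $e^{-\rho\alpha N/8}$. For small $\kappa$, properties (a) and (c) hold with probability $1-o(1)$, and (b) is inherited. Let $\mathcal C$ be the solution space.

*Step 2: The model.* Create an individual $(a,\pi)$ for each check $a$ and each even assignment $\pi$ to its variables. Two such individuals conflict if they disagree on a variable. For each ordered conflicting pair $(v,v')$, add a path $v,g,g',v'$ with two new individuals. We say that $a$ **owns** $(a,\pi)$ and the new individuals on paths that start there.

Each path edge scores $4$ when its ends agree. With $d_v$ the number of conflicts of $v$, the covariate scores are as follows.

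| Individual | Value 1 | Value 2 | Value 3 |
|---|---|---|---|
| $v=(a,\pi)$ | $1-2d_v$ | $0$ | $-B$ |
| $g$ | $0$ | $-B$ | $1$ |
| $g'$ | $-B$ | $0$ | $1$ |

The integer $B$ is a constant exceeding four times the maximum degree. Call the two values in each row that do not score $-B$ **allowed**. Let $P\propto e^{w\cdot\text{score}}$. The degree is bounded and $n=\Theta(N)$.

Call $v$ selected, and write $y_v=1$, if it has value 1. Given allowed endpoint values, the optimal score of a path, excluding the endpoint covariates, is $6+2y_v(1-y_{v'})$. Its unique optimizer is $(g,g')=(1,2)$ if $y_v(1-y_{v'})=1$, and $(3,3)$ otherwise. With optimal paths, the total score is

$$\text{constant}+\#\{\text{selected individuals}\}-4\,\#\{\text{selected conflicting pairs}\}.$$

Any database can be repaired in three stages: replace disallowed values by values of covariate score $0$, optimize the paths, and unselect conflicting individuals while re-optimizing their paths. Each operation gains at least one and changes boundedly many values. The result selects at most one individual per check, and its selected assignments are consistent. The maximum score is therefore the constant plus $m$, attained by every solution of the system.

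Call a database **typical** if its score is within $\delta N$ of the maximum. Its repair changes $O(\delta N)$ values and leaves at most $\delta N$ checks without a selection. The repaired database is determined by those checks and a solution of the others. So there are at most $\exp((\rho\log2+o_\delta(1))N)$ typical databases, where $o_\delta(1)\to0$ as $\delta\to0$. The other databases have probability at most $3^ne^{-w\delta N}$. Choosing $\delta$ small and then $w$ large makes this probability at most $e^{-N}$ and gives, for large $N$,

$$H(P)\le\rho N. \tag{11}$$

Call a check $a$ **good** in a database if one $(a,\pi_a)$ has value 1, the other $(a,\pi)$ have value 2, the paths from $(a,\pi_a)$ carry $(1,2)$, and its other paths carry $(3,3)$. Otherwise it is **bad**. A typical database has $O(\delta N)$ bad checks. We take $\delta$ small enough that these, together with all checks sharing a variable with them, number at most $\alpha N/32$.

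*Step 3: Symmetry.* Each $z\in\mathcal C$ acts on the skeleton by $(a,\pi)\mapsto(a,\pi+z_a)$, carrying the paths along. This preserves all scores. We can therefore generate $X\sim P$ as $z\cdot X_0$, where $X_0\sim P$ and $z$ is an independent uniform element of $\mathcal C$.

Fix a Bayes net with in-degree $k$, where $18(k+1)\le\kappa N$, and a topological order of its nodes. Call a node **informative** if it separates the two allowed values of its individual. Let $\mathcal T$ be the shortest initial segment containing informative nodes with $\lfloor\alpha N/8\rfloor$ distinct owners. Then

$$-\mathbb E\log Q(X)\ge\sum_{u\in\mathcal T}H(u\mid\mathrm{pa}(u),X_0). \tag{12}$$

Fix a typical $X_0$. Let $A$ consist of these owners, the bad checks of $X_0$, and the checks sharing a variable with a bad check. Then $|A|\le\alpha N/4$.

A node with a good owner $a$ is constant if it is uninformative. If it is informative, it is equivalent to $\mathbf 1[z_a=\pi]$ for some even $\pi$. A node with a bad owner depends on $z$ through at most two checks of $A$. Thus each node of $\mathcal T$, together with its parents, depends on at most $\kappa N$ variables, all occurring in $A$.

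*Step 4: A larger space with the same small marginals.* Let $\bar A$ be the union of all sets of at most $\alpha N/2$ checks whose sum is supported on the variables of $A$. It contains $A$.

In any union of such sets, a variable that occurs exactly once must occur in $A$. By (b), such a union of size at most $\alpha N$ has size less than $2|A|\le\alpha N/2$. Adding the sets one at a time therefore shows that $|\bar A|<\alpha N/2$.

Let $\mathcal C'$ be the solution space of $\bar A$. By (c), the spaces $\mathcal C$ and $\mathcal C'$ obey the same linear equations on any set of at most $\kappa N$ variables of $A$. Their uniform distributions have the same marginals on such sets. For our fixed $X_0$, the sum in (12) is thus unchanged if $z$ is uniform on $\mathcal C'$. By the chain rule, it is at least the joint entropy of $\mathcal T$ under this new law.

By (b), we can order $\bar A$ so that each check has at least five variables absent from the earlier checks. Given the earlier variables, these are uniform subject to one parity condition. So an event $z_a=\pi$ has conditional probability at most $1/2$.

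For even $\pi$, its unconditional probability is $2^{-8}$. Indeed, by (b), the only nonzero sum of checks in $\bar A$ supported within $a$ is $a$ itself.

Since $h(p)\ge2p\log2$ on $[0,1/2]$, the chain rule in this order yields entropy at least $2^{-7}\log2$ for each good owner of an informative node in $\mathcal T$. There are at least $\alpha N/16$ such owners. The joint entropy is therefore at least $4\rho N\log2$.

Averaging over $X_0$ in (12) gives $-\mathbb E\log Q(X)\ge2\rho N$ for large $N$. With (11), we obtain $D(P\|Q)\ge\rho N$. Since $n=\Theta(N)$, the theorem follows. ∎
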